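\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\As}[1]{\textbf{(A#1)}}
\DeclareMathOperator{\dist}{dist}

\title{Two Time-scale Stochastic Approximation with Controlled Markov Noise:
A short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two time-scale stochastic approximation scheme couples a fast recursion with
a slow one. Karmakar and Bhatnagar proved that, under controlled Markov noise,
the fast iterate equilibrates and the slow iterate approaches an internally
chain transitive set of a differential inclusion built from ergodic occupation
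measures.

We give a short, self-contained proof of this theorem. Its main step is a
deterministic lemma, applied once on each time scale, which writes the
derivative of a limiting path as the integral of the drift against a
probability measure on the limit set of the process. The proof needs no
measure-valued functions of time, no auxiliary differential equation, no
Gronwall estimate and no regularity theory for set-valued maps. It also leaves
the Lipschitz conditions and the Lyapunov function in the hypotheses unused.
\end{abstract}

\section{Brief Introduction and Organization}

This paper concerns the main theorem of Karmakar's thesis
\cite[Chapter~2, Theorem~1]{thesis}, obtained with Bhatnagar \cite{KB}. The
theorem describes the limit set of two coupled stochastic recursions whose
Markov noise depends on the iterates and on a further, arbitrary, control
process. The noise may have many invariant laws, so the limiting dynamics is a
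differential inclusion (d.i.).

The proof in \cite{thesis,KB} combines Borkar's treatments of two time scales
\cite{B97} and of controlled Markov noise \cite{B06}. It encodes the noise as a
point in a compact space of measure-valued functions of time. On each time
scale it then takes three steps. The iterates are compared, by Gronwall's
inequality, with a non-autonomous ordinary differential equation (o.d.e.)
driven by that function. The solution of this o.d.e.\ is shown to depend
continuously on the function. Finally, the limit points of the function are
identified. The averaged fields must also be shown to be Marchaud maps, so that
the limit set theorem and the Lyapunov criterion of Bena\"im, Hofbauer and
Sorin \cite{BHS} can be applied.

The closest later work is that of Yaji and Bhatnagar \cite{YB18,YB20}, who
allow set-valued drifts and observe that continuity can replace the Lipschitz
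property. They too work with measure-valued functions of time and the theory
of \cite{BHS}, as does Borkar \cite{B24} in his study of non-convergent fast
dynamics. The recent papers \cite{MCLZ} and \cite{SBM} address stability and
finite-time bounds, respectively.

Our proof rests on one observation. \emph{A difference quotient of a limiting
path is the integral of the drift against a limit of empirical measures. By
compactness, the derivative is such an integral too.} We take these measures on
a single compact space that records the iterates, the noise, the controls and
the ratio of the step sizes. Every fact we need then concerns the integral of a
fixed continuous function, and survives weak limits automatically. In
particular, the measures live on the limit set of the process, which is the
same for both time scales. This carries the conclusion of the fast analysis
over to the slow one without any estimate.

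Several ingredients are borrowed. Limits of shifted interpolations go back to
Kushner and Clark \cite{KC}. Extracting invariant measures from time averages
is the Krylov--Bogolyubov argument, used in averaging problems by Kushner and
Shwartz \cite{KS}, Kurtz \cite{Kurtz}, and Artstein and Vigodner \cite{AV}; see
also \cite{BR} for occupation measures of the entire past. The martingale in
Lemma~\ref{noise} comes from \cite{B06}, and the device of running both
recursions on the fast clock comes from \cite{B97}. Lemma~\ref{attract} is a
standard property of attractors, and the closing chain construction is that of
\cite{BH,BHS}. We prove all that we use from these sources. Our contribution is
the formulation of Lemma~\ref{average} and the reduction of both time scales
to it.

Section~\ref{background} sets out the problem and states the theorem.
Section~\ref{results} contains the complete proof. Section~\ref{discussion}
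records which assumptions were needed, and Section~\ref{conclusion} concludes.

\section{Background, Problem Definition, and Assumptions}
\label{background}

The definitions and assumptions below are those of \cite[Chapter~2]{thesis}.

\subsection{Definitions and Notation}

Norms on $\R^m$ are Euclidean. The \emph{limit set} of a sequence, or of a
function of time, is the set of its subsequential limits as the argument tends
to $+\infty$. The space $C(\R;\R^m)$ carries the metrizable topology of uniform
convergence on compact intervals. A subset is \emph{shift invariant} if,
together with $y$, it contains $y(s+\cdot)$ for every $s\in\R$. For a compact
metric space $E$, we write $\cP(E)$ for the Borel probability measures on $E$,
with the topology of weak convergence.

Let $H$ be a set-valued map on $\R^m$. A \emph{solution} of
\begin{equation}\label{di}
\dot y(t)\in H(y(t))
\end{equation}
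is a locally absolutely continuous $y:\R\to\R^m$ that satisfies \eqref{di} for
almost every $t$. A set $A$ is \emph{invariant} if through each of its points
there is a solution with $y(\R)\subset A$.

A compact set $A$ is \emph{internally chain transitive} if, given
$x',x''\in A$ and $\epsilon,T>0$, there are solutions $y_1,\dots,y_n$ and times
$t_1,\dots,t_n>T$ with $y_i([0,t_i])\subset A$ for all $i$ and
\begin{equation}\label{chain}
\|y_1(0)-x'\|\le\epsilon,\qquad
\|y_i(t_i)-y_{i+1}(0)\|\le\epsilon\quad(i<n),\qquad
\|y_n(t_n)-x''\|\le\epsilon .
\end{equation}

A compact invariant set $A$ is an \emph{attractor} if it has an open
neighbourhood $N$ such that
\begin{equation}\label{uniform}
\sup\{\dist(y(t),A): y\text{ a solution},\ y(0)\in N\}\to0
\quad\text{as }t\to\infty .
\end{equation}
Its \emph{basin} consists of the points $x$ for which
\[
\bigcap_{t\ge0}\overline{\{y(s): s\ge t,\ y\text{ a solution},\ y(0)=x\}}
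\subset A .
\]
Thus a solution starting in the basin has its limit set in $A$. The attractor
is \emph{global} if its basin is $\R^m$.

We use only textbook facts: the Arzel\`a--Ascoli theorem, the almost everywhere
differentiability of Lipschitz functions on $\R$, the almost sure convergence
of $L^2$-bounded martingales, Dirichlet's test for series, disintegration of
measures, and, for compact metric $E$, the separability of $C(E)$ and the
sequential compactness of $\cP(E)$.

\subsection{Problem Definition}

The iterates $\theta_n\in\R^d$ and $w_n\in\R^k$ obey
\begin{align}
\theta_{n+1}&=\theta_n+a(n)\bigl[h(\theta_n,w_n,Z^{(1)}_n)+M^{(1)}_{n+1}\bigr],
\label{slowrec}\\
w_{n+1}&=w_n+b(n)\bigl[g(\theta_n,w_n,Z^{(2)}_n)+M^{(2)}_{n+1}\bigr].
\label{fastrec}
\end{align}
The following are assumed for $i=1,2$.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The noise $Z^{(i)}_n$ and the control $A^{(i)}_n$ lie in compact metric
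spaces $S^{(i)}$ and $U^{(i)}$. The conditional law of $Z^{(i)}_{n+1}$ given
$\mathcal G^{(i)}_n=\sigma(Z^{(i)}_m,A^{(i)}_m,\theta_m,w_m:m\le n)$ is
$p^{(i)}(\cdot\,|Z^{(i)}_n,A^{(i)}_n,\theta_n,w_n)$.

\item The maps $h:\R^{d+k}\times S^{(1)}\to\R^d$ and
$g:\R^{d+k}\times S^{(2)}\to\R^k$ are jointly continuous, and are Lipschitz in
$(\theta,w)$ with constants independent of the last argument.

\item The sequence $\{M^{(i)}_n\}$ consists of martingale differences for the
filtration
$\mathcal F_n=\sigma(\theta_m,w_m,M^{(j)}_m,Z^{(j)}_m:m\le n,\ j=1,2)$, and for
some constant $K$,
\[
\mathbb E\bigl[\|M^{(i)}_{n+1}\|^2\,\big|\,\mathcal F_n\bigr]
\le K(1+\|\theta_n\|^2+\|w_n\|^2).
\]

\item The step sizes are positive and non-increasing, with
\[
\sum_n a(n)=\sum_n b(n)=\infty,\qquad
\sum_n\bigl(a(n)^2+b(n)^2\bigr)<\infty,\qquad \frac{a(n)}{b(n)}\to0 .
\]

\item The kernel $p^{(i)}(\cdot\,|z,u,\theta,w)\in\cP(S^{(i)})$ depends
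continuously on $(z,u,\theta,w)$.
\end{enumerate}

For $f\in C(S^{(i)})$ put
\[
Q^{(i)}f(\theta,w,z,u)=\int f(z')\,p^{(i)}(dz'|z,u,\theta,w)-f(z).
\]
This function is continuous by \As5. The set $D^{(i)}(\theta,w)$ of
\emph{ergodic occupation measures} consists of those
$\nu\in\cP(S^{(i)}\times U^{(i)})$ for which
\begin{equation}\label{occupation}
\int Q^{(i)}f(\theta,w,z,u)\,\nu(dz,du)=0\qquad\text{for all }f\in C(S^{(i)}).
\end{equation}
If we disintegrate $\nu$ as $\eta(dz)\kappa(z,du)$, then \eqref{occupation}
says exactly that $\eta$ is invariant under the stationary randomized control
$\kappa$, with $(\theta,w)$ frozen. This is the description used in
\cite{thesis}. Since $Q^{(i)}$ is linear and $|Q^{(i)}f|\le2\|f\|_\infty$, it
suffices to check \eqref{occupation} on a countable dense set
$\mathcal C^{(i)}\subset C(S^{(i)})$, which we now fix.

The averaged fast drift is
\[
\hat g(\theta,w)=\Bigl\{\int g(\theta,w,z)\,\nu(dz,du):
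\nu\in D^{(2)}(\theta,w)\Bigr\}.
\]

\subsection{Remaining assumptions and the convergence theorem}

\begin{enumerate}[label=\textbf{(A\arabic*)},start=6]
\item For each fixed $\theta$, the \emph{faster d.i.}
\begin{equation}\label{fastdi}
\dot w(t)\in\hat g(\theta,w(t))
\end{equation}
has a global attractor consisting of one point $\lambda(\theta)$. Further,
$\lambda$ is Lipschitz, and its graph has a continuous Lyapunov function, as in
\cite[Corollary~3.28]{BHS}, for the system $\dot\theta=0$,
$\dot w\in\hat g(\theta,w)$. (We shall use only the first sentence.)

\item Almost surely, $\sup_n(\|\theta_n\|+\|w_n\|)<\infty$.
\end{enumerate}

The \emph{slower d.i.}\ is
\begin{equation}\label{slowdi}
\dot\theta(t)\in\hat h(\theta(t)),\qquad
\hat h(\theta)=\Bigl\{\int h(\theta,\lambda(\theta),z)\,\nu(dz,du):
\nu\in D^{(1)}(\theta,\lambda(\theta))\Bigr\}.
\end{equation}
Let $\bar\theta(\cdot)$ be the piecewise linear function with value $\theta_n$
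at time $\sum_{l<n}a(l)$. Denote its limit set by $A_0$, and the limit set of
$\{(\theta_n,w_n)\}$ by $L$.

\begin{theorem}[Karmakar and Bhatnagar]\label{main}
Assume \As1--\As7. Almost surely, $A_0$ is an invariant and internally chain
transitive set of \eqref{slowdi}, and
\[
L=\{(\theta,\lambda(\theta)):\theta\in A_0\}.
\]
In particular, the distance from $(\theta_n,w_n)$ to this set tends to zero.
\end{theorem}

\begin{corollary}\label{global}
If, moreover, \eqref{slowdi} has a global attractor $A_1$, then almost surely
$L\subset\{(\theta,\lambda(\theta)):\theta\in A_1\}$.
\end{corollary}

The same proof gives the following version, which contains
Theorem~\ref{main} and allows local attractors.

\begin{theorem}[Continuous drifts and local attractors]\label{local}
Assume \As1 and \As3--\As5, and let $h$ and $g$ be jointly continuous. Suppose
that for each $\theta$ the d.i.\ \eqref{fastdi} has an attractor
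$\{\lambda(\theta)\}$, with basin $G_\theta$. Then the conclusions of
Theorem~\ref{main} hold almost surely on the event
\begin{equation}\label{event}
\sup_n(\|\theta_n\|+\|w_n\|)<\infty
\quad\text{and}\quad w\in G_\theta\ \text{ for all }(\theta,w)\in L .
\end{equation}
\end{theorem}

\section{Main Results}
\label{results}

We start with two deterministic lemmas about a single time scale. A third lemma
contains all the probability. We then run the recursions on the clock $b(n)$,
and afterwards on the clock $a(n)$.

Let $\{\xi_n\}$ be a sequence in a compact metric space $E$, with limit set
$\Lambda$. Let $c(n)>0$ satisfy $c(n)\to0$ and $\sum_nc(n)=\infty$. Suppose that
$\pi,F:E\to\R^m$ are continuous and that $x_n=\pi(\xi_n)$ satisfies
\begin{equation}\label{rec}
x_{n+1}=x_n+c(n)F(\xi_n)+e_n,\qquad\text{where }\sum_ne_n\text{ converges}.
\end{equation}
Put $t(n)=\sum_{l<n}c(l)$. Let $\bar x$ be the piecewise linear function with
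$\bar x(t(n))=x_n$, equal to $x_0$ at negative times. A \emph{limit path} is a
limit in $C(\R;\R^m)$ of shifts $\bar x(s_j+\cdot)$ with $s_j\to\infty$. We call
$\varphi\in C(E)$ \emph{$c$-null} if the series $\sum_nc(n)\varphi(\xi_n)$
converges.

\begin{lemma}[Averaging]\label{average}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The shifts of $\bar x$ are relatively compact. The limit paths are
Lipschitz and form a compact, shift invariant set $\cY$. The limit set of
$\bar x$ equals both $\{y(0):y\in\cY\}$ and $\pi(\Lambda)$.
\item If $y\in\cY$ is differentiable at $t$, there is $\mu\in\cP(E)$, carried by
$\{\xi\in\Lambda:\pi(\xi)=y(t)\}$, such that
\[
\dot y(t)=\int F\,d\mu,\qquad
\int\varphi\,d\mu=0\ \text{ for every $c$-null }\varphi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi(s)=\xi_n$ for $t(n)\le s<t(n+1)$, and $C=\max_E\|F\|$. By \eqref{rec},
\begin{equation}\label{integral}
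\bar x(s)=\int_0^sF(\xi(r))\,dr+W(s),\qquad s\ge0,
\end{equation}
where $W$ interpolates the values $W(t(n))=x_0+\sum_{l<n}e_l$ linearly, and so
has a finite limit at infinity. Since $x_{n+1}-x_n\to0$ and $E$ is compact, we
also have
\begin{equation}\label{close}
\bar x(s)-\pi(\xi(s))\to0,\qquad \dist(\xi(s),\Lambda)\to0
\qquad\text{as }s\to\infty .
\end{equation}

(i) The function $\bar x$ is bounded, and it is uniformly continuous by
\eqref{integral}. Its shifts are therefore relatively compact by the
Arzel\`a--Ascoli theorem. It follows that their limit set $\cY$ is compact and
that $\{y(0):y\in\cY\}$ is the limit set of $\bar x$. The latter is
$\pi(\Lambda)$ by \eqref{close}. Replacing $s_j$ by $s_j+s$ shows shift
invariance, and \eqref{integral} shows that limit paths are $C$-Lipschitz.

(ii) By shift invariance we may take $t=0$. Let $\bar x(s_j+\cdot)\to y$ with
$s_j\to\infty$, and put
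\[
\psi(\xi)=\dist(\xi,\Lambda)+\|\pi(\xi)-y(0)\| .
\]
Fix $\delta>0$. Let $\mu_\delta$ be a subsequential limit, as $j\to\infty$, of
the empirical measures
\[
\varphi\longmapsto\frac1\delta\int_0^\delta\varphi(\xi(s_j+r))\,dr,
\qquad\varphi\in C(E).
\]
Then
\begin{equation}\label{three}
\int F\,d\mu_\delta=\frac{y(\delta)-y(0)}{\delta},\qquad
\int\varphi\,d\mu_\delta=0\ \text{ for $c$-null }\varphi,\qquad
\int\psi\,d\mu_\delta\le C\delta .
\end{equation}
The first relation follows from \eqref{integral}, as
$W(s_j+\delta)-W(s_j)\to0$. The second holds because
$s\mapsto\int_0^s\varphi(\xi(r))\,dr$ linearly interpolates the partial sums of
a convergent series. The third holds because, by \eqref{close},
$\psi(\xi(s_j+r))\to\|y(r)-y(0)\|\le C\delta$ uniformly in $r\in[0,\delta]$.

Now let $\mu$ be a limit of $\mu_\delta$ along a sequence $\delta\downarrow0$.
The integrands in \eqref{three} are continuous and do not depend on $\delta$.
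Passing to the limit gives the two identities in (ii), together with
$\int\psi\,d\mu=0$. Hence $\mu$ is carried by $\{\psi=0\}$, which is the
required set.
\end{proof}

\begin{lemma}[Attractors]\label{attract}
Let $\cY\subset C(\R;\R^m)$ be a compact, shift invariant set of solutions of
\eqref{di}, all with values in the basin of an attractor $A$. Then $y(0)\in A$
for every $y\in\cY$.
\end{lemma}

\begin{proof}
Choose $s_j\to\infty$ such that $y(\cdot-s_j)$ converges to some $v\in\cY$. The
values of $v$ lie in the compact set $\{\tilde y(0):\tilde y\in\cY\}$, so its
limit set is non-empty. That limit set is contained in $A$, since $v(0)$ is in
the basin. Thus $v(\tau)\in N$ for some $\tau$, with $N$ as in \eqref{uniform}.
For large $j$, the solution $y(\tau-s_j+\cdot)$ then starts in $N$, and it takes
the value $y(0)$ at time $s_j-\tau$. Letting $j\to\infty$ in \eqref{uniform}
gives $\dist(y(0),A)=0$.
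\end{proof}

We return to \eqref{slowrec}--\eqref{fastrec}, under the hypotheses of
Theorem~\ref{local}. Write $c^{(1)}=a$ and $c^{(2)}=b$.

\begin{lemma}[Noise]\label{noise}
Almost surely on the event that the iterates are bounded, the series
\[
\sum_nc^{(i)}(n)M^{(i)}_{n+1}\qquad\text{and}\qquad
\sum_nc^{(i)}(n)\,Q^{(i)}f(\theta_n,w_n,Z^{(i)}_n,A^{(i)}_n)
\]
converge for $i=1,2$ and all $f\in\mathcal C^{(i)}$.
\end{lemma}

\begin{proof}
We omit the superscript $i$. For each positive integer $R$, the partial sums of
$\sum_nc(n)\mathbf 1\{\|\theta_n\|+\|w_n\|\le R\}M_{n+1}$ form an $L^2$-bounded
martingale by \As3 and \As4, and so converge almost surely. If the iterates are
bounded, this is the first series once $R$ is large. Next, by \As1,
\[
Qf(\theta_n,w_n,Z_n,A_n)
=\bigl\{\mathbb E[f(Z_{n+1})|\mathcal G_n]-f(Z_{n+1})\bigr\}
+\bigl\{f(Z_{n+1})-f(Z_n)\bigr\}.
\]
Multiply by $c(n)$ and sum. The first bracket is a bounded martingale
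difference, so it again gives an $L^2$-bounded martingale. The second bracket
has bounded partial sums and $c(n)\downarrow0$, so its series converges by
Dirichlet's test. Only countably many exceptional events have arisen.
\end{proof}

From now on, fix a sample point at which \eqref{event} and the conclusion of
Lemma~\ref{noise} hold. Under \As1--\As7, almost every sample point qualifies.
The sequence
\[
\xi_n=\bigl(\theta_n,\ w_n,\ Z^{(1)}_n,\ A^{(1)}_n,\ Z^{(2)}_n,\ A^{(2)}_n,\
a(n)/b(n)\bigr)
\]
has compact closure $E$ in the product space. Let $\Lambda$ be its limit set,
and write points of $E$ as $\xi=(\theta,w,z^{(1)},u^{(1)},z^{(2)},u^{(2)},\rho)$.
The projection of $\Lambda$ on $(\theta,w)$ is $L$, and $\rho=0$ on $\Lambda$.

Lemma~\ref{noise} says that $Q^{(i)}f(\theta,w,z^{(i)},u^{(i)})$ is a
$c^{(i)}$-null function on $E$ for each $f\in\mathcal C^{(i)}$. Comparing with
\eqref{occupation}, we obtain:
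\begin{enumerate}[label=$(\ast)$]
\item Suppose that $\mu\in\cP(E)$ integrates every $c^{(i)}$-null function to
zero and is carried by $\{(\theta,w)=(\theta^*,w^*)\}$. Then its marginal on
$S^{(i)}\times U^{(i)}$ belongs to $D^{(i)}(\theta^*,w^*)$.
\end{enumerate}

\begin{lemma}[Faster timescale result]\label{fast}
On $\Lambda$ we have $w=\lambda(\theta)$.
\end{lemma}

\begin{proof}
The recursions \eqref{slowrec}--\eqref{fastrec} have the form \eqref{rec} with
$c=b$, $\pi(\xi)=(\theta,w)$ and
\[
F(\xi)=\bigl(\rho\,h(\theta,w,z^{(1)}),\ g(\theta,w,z^{(2)})\bigr),\qquad
e_n=\bigl(a(n)M^{(1)}_{n+1},\ b(n)M^{(2)}_{n+1}\bigr).
\]
Apply Lemma~\ref{average}(ii) to a limit path $(\theta(\cdot),w(\cdot))$. For
almost every $t$ it gives $\dot\theta(t)=0$, because $\rho=0$ on $\Lambda$, and
$\dot w(t)\in\hat g(\theta(t),w(t))$, because of $(\ast)$. In particular
$\theta(\cdot)$ is constant.

Let $(\theta^*,w^*)\in L$, and consider the limit paths with
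$\theta(\cdot)\equiv\theta^*$. By Lemma~\ref{average}(i), their second
components form a compact, shift invariant set of solutions of \eqref{fastdi}
at $\theta^*$, and one of them starts at $w^*$. Limit paths stay in $L$, so
these solutions stay in $G_{\theta^*}$ by \eqref{event}. Lemma~\ref{attract}
gives $w^*=\lambda(\theta^*)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{local}]
The recursion \eqref{slowrec} has the form \eqref{rec}, with the same sequence
$\{\xi_n\}$ and with
\[
c=a,\qquad \pi(\xi)=\theta,\qquad F(\xi)=h(\theta,w,z^{(1)}),\qquad
e_n=a(n)M^{(1)}_{n+1}.
\]
Here $\bar x=\bar\theta$. Lemma~\ref{average}(i) gives $A_0=\pi(\Lambda)$, so
$A_0$ is compact, and Lemma~\ref{fast} gives
$L=\{(\theta,\lambda(\theta)):\theta\in A_0\}$.

Let a limit path $y$ be differentiable at $t$. By Lemma~\ref{fast}, the measure
of Lemma~\ref{average}(ii) is carried by
$\{(\theta,w)=(y(t),\lambda(y(t)))\}$. Hence $\dot y(t)\in\hat h(y(t))$ by
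$(\ast)$. So every limit path is a solution of \eqref{slowdi}. These solutions
stay in $A_0$ and pass through each of its points, which proves invariance.

Finally, let $x',x''\in A_0$ and $\epsilon,T>0$. There is $s_0$ such that every
$s\ge s_0$ admits a limit path $y^s$ with
\[
\|\bar\theta(s+r)-y^s(r)\|\le\epsilon/2\qquad\text{for }0\le r\le2T .
\]
Otherwise some sequence of shifts, with $s\to\infty$, would have no convergent
subsequence, contrary to Lemma~\ref{average}(i). Choose $s'\ge s_0$ and
$s''>s'+T$ such that $\bar\theta(s')$ and $\bar\theta(s'')$ are within
$\epsilon/2$ of $x'$ and $x''$, respectively. By repeated halving, find a
partition $s'=s_1<\dots<s_{n+1}=s''$ with $t_i=s_{i+1}-s_i\in(T,2T]$. The
solution $y_i=y^{s_i}$ lies in $A_0$, starts within $\epsilon/2$ of
$\bar\theta(s_i)$, and at time $t_i$ is within $\epsilon/2$ of
$\bar\theta(s_{i+1})$. The triangle inequality gives \eqref{chain}.
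\end{proof}

\begin{proof}[Proof of Corollary \ref{global}]
Apply Lemma~\ref{attract} to the limit paths of $\bar\theta$ to get
$A_0\subset A_1$.
\end{proof}

\section{Discussion on the assumptions: Relaxation of (A2) and (A6)}
\label{discussion}

The proof used \As2 only to know that $F$ is continuous. In particular, the
Lipschitz constants may depend on the state of the noise in any way. This case
is examined in \cite[Section~2.4]{thesis} under additional boundedness or
moment conditions. Theorem~\ref{local} shows that, for jointly continuous
drifts, those conditions can be omitted.

From \As6 we used only that $\{\lambda(\theta)\}$ is an attractor whose basin
contains the relevant limit points. No continuity of $\lambda$ was needed,
because we never compare $w_n$ with $\lambda(\theta_n)$: we use the exact
identity $w=\lambda(\theta)$ on $\Lambda$. We regard these relaxations as
by-products. Related ones are due to Yaji and Bhatnagar \cite{YB20}, whose
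drifts and attracting sets are upper semicontinuous set-valued maps.

\begin{remark}
Theorem~\ref{local} also contains the local result
\cite[Chapter~2, Theorem~2]{thesis}. There \eqref{fastdi} is a Lipschitz
o.d.e.\ and $\lambda(\theta)$ is an asymptotically stable equilibrium, hence an
attractor. The event considered is that $w_n$ eventually stays in a compact
subset of the intersection of all the domains of attraction. For bounded
iterates, this implies \eqref{event}.
\end{remark}

\section{Conclusion}
\label{conclusion}

We have derived the convergence theorem of \cite{thesis,KB} from the
convergence of the series in Lemma~\ref{noise} and two applications of one
averaging lemma. The measure attached to a point of a limit path is never
integrated over time, so it need not be chosen measurably. Nor is the inclusion
itself passed to a limit, so convexity and upper semicontinuity of the averaged
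fields play no part.

As in \cite{thesis}, boundedness of the iterates and compactness of the noise
spaces are assumed. A natural next step is to extend Lemma~\ref{average} to
non-compact spaces, with compactness replaced by tightness and uniform
integrability conditions on the empirical measures.

\end{document}
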